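# A short proof of the robust alternative for quadratic inequalities under interval uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar and Li proved a theorem of the alternative for quadratic inequalities under interval uncertainty, assuming that three associated quadratic forms have a convex joint range. Their proof uses an auxiliary convexity result, Dines' theorem and two separations. We prove the full theorem by one separation, which we derive from a nearest-point argument. Their robust S-lemma and their characterization of robust solutions of homogeneous problems follow with unchanged hypotheses. A two-variable example shows that their characterization for non-homogeneous problems is false as stated. We give a short proof of a corrected form, assuming strict feasibility and a convexity condition that involves every vertex of the uncertainty set.

**Keywords** Robust optimization · Theorem of the alternative · Joint-range convexity · Interval uncertainty · Global optimality conditions

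**Mathematics Subject Classification** 90C20 · 90C26 · 90C46

## 1 Introduction

Consider the robust quadratic program

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^TAx\quad\text{s.t.}\quad \tfrac12x^T(B_1+\mu B_2)x\le\beta\quad\forall\mu\in[\mu_1,\mu_2],\tag{HP}
$$

where $A,B_1,B_2$ are symmetric, possibly indefinite, matrices. As is usual in robust optimization [2], the constraint must hold for every value of the uncertain parameter $\mu$. Jeyakumar and Li [8] studied when a single value of $\mu$ and a single multiplier certify global optimality. Their central result is a robust theorem of the alternative [8, Theorem 3.1], on which all their optimality criteria rest. It assumes that the objective and the two endpoint constraints have a convex joint range in $\mathbb R^3$.

The proof in [8] replaces the endpoint constraints by their maximum, shows that a resulting planar set is convex, and separates. It then removes the maximum by Dines' theorem [4] and a second separation. Flores-Bazán, García and Pérez [5] use the same scheme for two-sided constraints, and report that [1] also follows the approach of [8]. Flores-Bazán and Pérez [6] replace Dines' theorem by a convexity theorem for non-homogeneous quadratic functions. More recently, Tuan and Huy [10, Theorems 2 and 6] characterized when the joint range of three forms plus the non-negative orthant is convex, and deduced a closely related alternative without a parameter.

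This note makes three contributions.

First, we prove [8, Theorem 3.1] without forming the maximum. We separate in $\mathbb R^3$, where convexity is assumed, and read both multipliers and the parameter $\mu$ from the normal vector. The planar convexity argument, Dines' theorem and the second separation are not needed. Separating a joint range from an orthant is the classical idea behind the S-procedure; see Yakubovich [11], Fradkov [7], and De Lara and Hiriart-Urruty [3]. The reduction to endpoints and the averaging formula for $\mu$ already occur in [8]. Our observation is that these steps suffice. We also recover [8, Corollary 3.1 and Theorem 4.1] at full strength.

Second, we apply the same argument to non-homogeneous problems whose constraint data lie in a polytope. Here we assume strict feasibility and a convexity condition on the homogenized objective and all the homogenized vertex constraints. For a product of two intervals, this shortens the proof of a result contained in [5].

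Third, we show that [8, Theorem 5.1], whose convexity hypothesis involves only two of the four vertices, is false. The authors of [5] found the gap in its proof, but stated that they could not construct a counterexample to the theorem.

Section 2 proves two standard lemmas. Section 3 proves the theorem of the alternative, and Section 4 applies it to (HP). Section 5 treats non-homogeneous problems and ends with the counterexample.

## 2 Preliminaries on separation and multipliers

We write $S^n$ for the real symmetric $n\times n$ matrices, and $A\succeq0$ when $A$ is positive semidefinite. The non-negative orthant is $\mathbb R^p_+$, and $e=(1,\dots,1)^T$. A quadratic function is a polynomial of degree at most two.

Both lemmas below are classical. We include their proofs so that no later argument depends on a citation. Only the first is needed for the theorem of the alternative.

**Lemma 2.1** (Separation) *Let $K\subseteq\mathbb R^p$ be non-empty, with $K+\operatorname{int}\mathbb R^p_+$ convex (as it is whenever $K$ is convex). If no point of $K$ has all its coordinates negative, then some $v\in\mathbb R^p_+\setminus\{0\}$ satisfies $v^Tu\ge0$ for all $u\in K$.*

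*Proof* The closure $D$ of $K+\operatorname{int}\mathbb R^p_+$ is convex and contains $K$. Every $u\in D$ has $\max_iu_i\ge0$, so $y_k=-e/k\notin D$ for $k=1,2,\dots$. Let $d_k$ be the point of $D$ nearest to $y_k$, and put $v_k=(d_k-y_k)/\|d_k-y_k\|$. For $u\in D$, the function $s\mapsto\|d_k+s(u-d_k)-y_k\|^2$ on $[0,1]$ is least at $0$, so $v_k^T(u-d_k)\ge0$. Hence

$$
v_k^Tu\ \ge\ v_k^Td_k\ \ge\ v_k^Ty_k\ \longrightarrow\ 0 .
$$

A cluster point $v$ of $(v_k)$ is therefore a unit vector with $v^Tu\ge0$ on $D$. Since $D+\mathbb R^p_+\subseteq D$, no coordinate of $v$ is negative. □

**Lemma 2.2** (Multipliers) *Let $f,g$ be quadratic functions on $\mathbb R^n$, and let $g(\bar x)\le0$. For $\lambda\ge0$, put $L=f+\lambda g$ and consider the conditions*

$$
\nabla L(\bar x)=0,\qquad \lambda g(\bar x)=0,\qquad \nabla^2L\succeq0.\tag{2.1}
$$

(i) *If (2.1) holds for some $\lambda\ge0$, then $f(x)\ge f(\bar x)$ whenever $g(x)\le0$.*

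(ii) *Suppose that $g(x_0)<0$ for some $x_0$, and that $\lambda_1(f-f(\bar x))+\lambda_2g\ge0$ on $\mathbb R^n$ for some $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$. Then (2.1) holds for some $\lambda\ge0$.*

*Proof* (i) The function $L$ is convex and stationary at $\bar x$. So $g(x)\le0$ gives $f(x)\ge L(x)\ge L(\bar x)=f(\bar x)$.

(ii) Evaluation at $x_0$ rules out $\lambda_1=0$. With $\lambda=\lambda_2/\lambda_1$, we have $L(x)\ge f(\bar x)\ge L(\bar x)$ for all $x$. Taking $x=\bar x$ gives $\lambda g(\bar x)=0$. The other two conditions hold because $\bar x$ minimizes $L$. □

## 3 Robust solvability by one separation

The following is [8, Theorem 3.1].

**Theorem 3.1** (Robust Alternative) *Let $A,B_1,B_2\in S^n$ and $\alpha,\beta,\mu_1,\mu_2\in\mathbb R$, with $\mu_1\le\mu_2$. Assume that*

$$
\big\{\big(x^TAx,\ x^T(B_1+\mu_1B_2)x,\ x^T(B_1+\mu_2B_2)x\big):x\in\mathbb R^n\big\}\ \text{ is convex.}\tag{3.1}
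$$

*Put $f(x)=\frac12x^TAx-\alpha$ and $g_\mu(x)=\frac12x^T(B_1+\mu B_2)x-\beta$. Then exactly one of the following is true.*

(1) *Some $x\in\mathbb R^n$ satisfies $f(x)<0$ and $g_\mu(x)<0$ for all $\mu\in[\mu_1,\mu_2]$.*

(2) *There are $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$ and $\mu\in[\mu_1,\mu_2]$ with $\lambda_1f+\lambda_2g_\mu\ge0$ on $\mathbb R^n$.*

*Proof* A point as in (1) violates the inequality in (2), so the two statements cannot both hold. Suppose that (1) fails.

[Separation.] Since $g_\mu(x)$ is affine in $\mu$, no point of

$$
K=\{(f(x),g_{\mu_1}(x),g_{\mu_2}(x)):x\in\mathbb R^n\}
$$

has all its coordinates negative. The set $K$ is convex, being a scaled translate of the set in (3.1). Lemma 2.1 gives $(v_0,v_1,v_2)\in\mathbb R^3_+\setminus\{0\}$ with

$$
v_0f+v_1g_{\mu_1}+v_2g_{\mu_2}\ge0\quad\text{on }\mathbb R^n.
$$

[Averaging.] Put $\lambda_1=v_0$, $\lambda_2=v_1+v_2$ and $\mu=(v_1\mu_1+v_2\mu_2)/\lambda_2$, taking $\mu=\mu_1$ if $\lambda_2=0$. Then $\mu\in[\mu_1,\mu_2]$ and $v_1g_{\mu_1}+v_2g_{\mu_2}=\lambda_2g_\mu$, which gives (2). □

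**Remark 3.1** Theorem 3.1 itself contains a separation statement. Take $\mu_1<\mu_2$, $\alpha=\beta=0$ and diagonal matrices. Then $K$ can be any finitely generated cone in $\mathbb R^3$, and the theorem is exactly Lemma 2.1 for that cone. Thus any proof must establish at least this case of the one lemma we have used.

**Corollary 3.1** (Robust S-Lemma [8, Corollary 3.1]) *Assume (3.1), and let $x_0$ satisfy $x_0^T(B_1+\mu B_2)x_0<0$ for all $\mu\in[\mu_1,\mu_2]$. The following are equivalent.*

(1) *$x^TAx\ge0$ whenever $x^T(B_1+\mu B_2)x\le0$ for all $\mu\in[\mu_1,\mu_2]$.*

(2) *$A+\lambda(B_1+\mu B_2)\succeq0$ for some $\lambda\ge0$ and $\mu\in[\mu_1,\mu_2]$.*

*Proof* That (2) implies (1) is immediate. If (1) holds, Theorem 3.1 with $\alpha=\beta=0$ gives $\lambda_1A+\lambda_2(B_1+\mu B_2)\succeq0$, with $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$ and $\mu\in[\mu_1,\mu_2]$. Evaluation at $x_0$ shows that $\lambda_1>0$, and we divide by $\lambda_1$. □

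## 4 Homogeneous problems under uncertainty

We call the feasible points of (HP) *robust feasible*, and its global minimizers *robust solutions*. The next result is [8, Theorem 4.1].

**Theorem 4.1** (Homogeneous Robust Optimality) *Let $\beta>0$ and assume (3.1). A robust feasible point $\bar x$ is a robust solution of (HP) exactly when some $\lambda\ge0$ and $\mu\in[\mu_1,\mu_2]$ satisfy*

$$
\begin{cases}
\big(A+\lambda(B_1+\mu B_2)\big)\bar x=0,\\[2pt]
\lambda\big(\tfrac12\bar x^T(B_1+\mu B_2)\bar x-\beta\big)=0,\\[2pt]
A+\lambda(B_1+\mu B_2)\succeq0.
\end{cases}\tag{4.1}
$$

*Proof* Define $f$ and $g_\mu$ as in Theorem 3.1, with $\alpha=\frac12\bar x^TA\bar x$. Then $f(\bar x)=0$, and (4.1) is (2.1) for the pair $f,g_\mu$.

[Necessity.] If $\bar x$ is a robust solution, statement (1) of Theorem 3.1 fails, so statement (2) holds. Since $g_\mu(0)=-\beta<0$, Lemma 2.2(ii) gives (4.1).

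[Sufficiency.] Every robust feasible $x$ has $g_\mu(x)\le0$, so Lemma 2.2(i) applies. □

## 5 Non-homogeneous problems under uncertainty

Let $A\in S^n$, $a\in\mathbb R^n$ and $\beta\in\mathbb R$. Let $\mathcal U$ be the convex hull of points $w_1,\dots,w_m\in S^n\times\mathbb R^n$. For $w=(B,b)$, we now write

$$
f(x)=\tfrac12x^TAx+a^Tx,\qquad g_w(x)=\tfrac12x^TBx+b^Tx+\beta.
$$

With the terminology of Section 4, we consider

$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad g_w(x)\le0\quad\forall w\in\mathcal U.\tag{QP}
$$

Fix a robust feasible point $\bar x$, and define quadratic forms in $z=(x,t)\in\mathbb R^{n+1}$ by

$$
F(z)=\tfrac12x^TAx+t\,a^Tx-f(\bar x)t^2,\qquad G_w(z)=\tfrac12x^TBx+t\,b^Tx+\beta t^2.
$$

Their joint range at the points $w_i$ is

$$
K(w_1,\dots,w_m)=\{(F(z),G_{w_1}(z),\dots,G_{w_m}(z)):z\in\mathbb R^{n+1}\}.
$$

**Theorem 5.1** (Non-homogeneous Robust Optimality) *Assume that $K(w_1,\dots,w_m)+\operatorname{int}\mathbb R^{m+1}_+$ is convex, and that some $x_0$ satisfies $g_w(x_0)<0$ for all $w\in\mathcal U$. The robust feasible point $\bar x$ is a robust solution of (QP) exactly when some $\lambda\ge0$ and $w=(B,b)\in\mathcal U$ satisfy*

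$$
(A+\lambda B)\bar x=-(a+\lambda b),\qquad \lambda g_w(\bar x)=0,\qquad A+\lambda B\succeq0.\tag{5.1}
$$

*Proof* Conditions (5.1) are (2.1) for the pair $f,g_w$, so sufficiency follows from Lemma 2.2(i). Conversely, let $\bar x$ be a robust solution.

[Homogenization.] We use a device familiar from the non-homogeneous S-lemma (see [9] for background). The set on which $F,G_{w_1},\dots,G_{w_m}$ are all negative is open. If it were non-empty, it would contain a point $(x,t)$ with $t\ne0$. Division by $t^2$ would give $f(x/t)<f(\bar x)$ and $g_{w_i}(x/t)<0$ for all $i$. Since $g_w$ is affine in $w$, the point $x/t$ would be robust feasible, contradicting optimality. So this set is empty.

[Separation and averaging.] Apply Lemma 2.1 to $K(w_1,\dots,w_m)$ and set $t=1$. We obtain $(v_0,\dots,v_m)\in\mathbb R^{m+1}_+\setminus\{0\}$ with

$$
v_0(f-f(\bar x))+\sum_{i=1}^mv_ig_{w_i}\ge0\quad\text{on }\mathbb R^n.
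$$

Put $s=\sum_{i=1}^mv_i$ and $w=\sum_{i=1}^mv_iw_i/s\in\mathcal U$, taking $w=w_1$ if $s=0$. Then $v_0(f-f(\bar x))+sg_w\ge0$ with $(v_0,s)\ne0$, and Lemma 2.2(ii) gives (5.1). □

The uncertainty set in [8, Section 5] is the rectangle

$$
\overline{\mathcal V}=\{(B_1+\mu B_2,\ b_1+\delta b_2):\mu\in[\mu_1,\mu_2],\ \delta\in[\delta_1,\delta_2]\}.
$$

It is the convex hull of the four corners $w_{ij}=(B_1+\mu_iB_2,\ b_1+\delta_jb_2)$, $i,j\in\{1,2\}$. In [8], the problem is called *regular* with respect to $\bar x$ if $K(w_{11},w_{22})$ is convex. (The definition there prints $\mathbb R^n$, but its matrices have order $n+1$ and the proof uses $\mathbb R^{n+1}$.)

**Corollary 5.1** *Let $\bar x$ be robust feasible for (QP), and let some $x_0$ satisfy $g_w(x_0)<0$ for all $w\in\mathcal U$. Assume one of the following.*

(a) *$\mathcal U=\overline{\mathcal V}$, and $K(w_{11},w_{12},w_{21},w_{22})+\operatorname{int}\mathbb R^5_+$ is convex.*

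(b) *$\mathcal U$ is the segment joining $w_{11}$ to $w_{22}$, and $K(w_{11},w_{22})$ is convex.*

*Then $\bar x$ is a robust solution exactly when (5.1) holds for some $\lambda\ge0$ and $w\in\mathcal U$.*

*Proof* Apply Theorem 5.1 with $m=4$ in case (a) and $m=2$ in case (b). □

**Remark 5.1** For non-degenerate intervals, case (a) is contained in [5, Theorem 6], whose proof uses two separations and Dines' theorem. That theorem assumes only the convexity of an auxiliary set in $\mathbb R^3$, which follows from the hypothesis in (a). We do not claim to recover it under that weaker assumption.

Theorem 5.1 of [8] asserts the same characterization for the whole rectangle, assuming only regularity and strict feasibility. Case (b) proves this when $\mu_1=\mu_2$ or $\delta_1=\delta_2$, since the rectangle then equals its diagonal. In general, the proof in [8] passes from the rectangle to its diagonal, and [5, Example 7] shows that this step is invalid. Our final example shows that the assertion itself fails.

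**Example 5.1** Let $n=2$ and consider

$$
\min\ -x_1^2\quad\text{s.t.}\quad \mu(x_1^2+3x_2^2)+\delta x_1-1\le0\quad\forall\mu\in[-1,0],\ \forall\delta\in[-1,1].
$$

This is (QP) with $\mathcal U=\overline{\mathcal V}$ and

$$
A=\operatorname{diag}(-2,0),\quad B_1=0,\quad B_2=\operatorname{diag}(2,6),\quad a=b_1=0,\quad b_2=(1,0)^T,\quad\beta=-1.
$$

The maximum of the constraint function over $(\mu,\delta)$ is $|x_1|-1$. Hence the origin is strictly feasible, and $\bar x=(1,0)^T$ is a robust solution.

[Regularity holds.] The three relevant forms are

$$
F=t^2-x_1^2,\qquad G_{w_{11}}=-(x_1^2+x_1t+t^2+3x_2^2),\qquad G_{w_{22}}=x_1t-t^2.
$$

Put $y=(x_1,t)^T$ and $X=yy^T+x_2^2\,ee^T\in S^2$. Then

$$
(F,G_{w_{11}},G_{w_{22}})=(X_{22}-X_{11},\ -X_{11}-X_{12}-X_{22},\ X_{12}-X_{22}).
$$

The matrices $X$ of this form are exactly the positive semidefinite $2\times2$ matrices. Indeed, given $X\succeq0$, take the largest $s\ge0$ for which $X-s\,ee^T\succeq0$. This remainder is singular, so it equals $yy^T$ for some $y$, and we set $x_2=\sqrt s$. Thus $K(w_{11},w_{22})$ is a linear image of a convex cone, and is convex.

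[The conclusion fails.] For all $\lambda\ge0$ and $\mu\in[-1,0]$, the $(1,1)$ entry of $A+\lambda(B_1+\mu B_2)$ is $-2+2\lambda\mu<0$. So (5.1) never holds, although all the hypotheses of [8, Theorem 5.1] are satisfied. The regularity condition ignores the corner $(\mu,\delta)=(0,-1)$, which supplies the constraint $x_1\ge-1$.

The example also refutes [8, Corollary 5.1]. That corollary replaces regularity by the assumptions that $n\ge2$ and that some linear combination of $G_{w_{11}}$ and $G_{w_{22}}$ is positive definite. Here $-G_{w_{11}}$ is such a combination.

## References

1. Barro, M., Ouedraogo, A., Traore, S.: Global optimality condition for quadratic optimization problems under data uncertainty. Positivity **25**, 1027–1044 (2021)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
3. De Lara, M., Hiriart-Urruty, J.-B.: A fresh geometrical look at the general S-procedure. Optim. Lett. **16**, 1129–1135 (2022)
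4. Dines, L.L.: On the mapping of quadratic forms. Bull. Am. Math. Soc. **47**, 494–498 (1941)
5. Flores-Bazán, F., García, Y., Pérez, A.: On a class of robust nonconvex quadratic optimization problems. arXiv:2210.02369 (2022)
6. Flores-Bazán, F., Pérez, A.: Characterizing optimality for a class of nonconvex quadratic robust optimization problems bilaterally quadratically constrained under interval uncertainty. J. Convex Anal. **31**, 25–38 (2024)
7. Fradkov, A.L.: Duality theorems for certain nonconvex extremal problems. Sib. Math. J. **14**, 247–264 (1973)
8. Jeyakumar, V., Li, G.Y.: Robust solutions of quadratic optimization over single quadratic constraint under interval uncertainty. J. Glob. Optim. **55**, 209–226 (2013)
9. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
10. Tuan, H.N., Huy, N.Q.: Hidden convexity of the joint range of three quadratic forms and applications. arXiv:2610.30706 (2026)
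11. Yakubovich, V.A.: S-procedure in nonlinear control theory. Vestnik Leningrad. Univ., no. 1, 62–77 (1971)
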